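\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\vs}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pp}{Proposition}[section]
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\theoremstyle{definition}
\newtheorem{den}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Kolmogorov--Szeg\H{o} formula with a sharp log log condition for a class of deterministic stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
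\noindent
For a deterministic stationary sequence with spectral density $f$, the Kolmogorov--Szeg\H{o} theorem says only that the error $\si_n^2(f)$ of prediction from $n$ observations tends to zero. We determine this error up to a factor $1+o(1)$, without assuming smoothness. Let $f$ be upper semicontinuous and positive almost everywhere, and let its level sets satisfy a thickness condition. Among such $f$, the condition holds for all piecewise monotone densities and for many densities with infinitely many zeros. We prove that if the set $\{f<e^{-t}\}$ has measure $o(1/\ln t)$, in particular if $\ln^+\ln^+(1/f)$ is integrable, then
\[
\si_n^2(f)\sim 2\pi\max_E\ \tau^{2n}(E)\exp\int\ln f\,d\omega_E .
\]
Here $\tau(E)$ and $\omega_E$ are the transfinite diameter and the equilibrium measure of a compact subset $E$ of the circle. The bound $o(1/\ln t)$ cannot be weakened, even for densities that are monotone on each side of a single zero. As applications, we characterize the bounded, almost everywhere positive, piecewise monotone densities that obey Rosenblatt's law $\si_n^2\asymp n^{-a}$. We also determine when the prediction error is multiplicative for two densities of the above class with separated zeros.
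\end{abstract}

\section{Introduction}

Consider a centered second-order stationary sequence $X(t)$, $t\in\mathbb Z$, possibly complex-valued, with spectral density $f(\la)$, $\la\in[-\pi,\pi]$. The error of the best linear prediction of $X(0)$ from the preceding $n$ values is
\[
\si_n^2(f):=\min_{c_1,\dots,c_n}\mathbb E\Big|X(0)-\sum_{k=1}^nc_kX(-k)\Big|^2 .
\]
By the Kolmogorov--Szeg\H{o} theorem,
\begin{equation}\label{KS}
\lim_{n\to\infty}\si_n^2(f)=2\pi G(f),\qquad
G(f):=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\ln f(\la)\,d\la\Big\}.
\end{equation}
The sequence is \emph{deterministic} if $G(f)=0$. In that case \eqref{KS} no longer gives the size of $\si_n^2(f)$. This paper asks what should replace it.

The first answer for a density with isolated zeros came from the explicitly known Pollaczek polynomials.

\begin{TA}[Rosenblatt \cite{Ros}]
Let $a>0$, and let $f_a$ be the even function equal to $e^{(2\la-\pi)\phi(\la)}/\cosh(\pi\phi(\la))$ on $(0,\pi)$, where $\phi(\la)=(a/2)\cot\la$. Then $\si_n^2(f_a)\sim C(a)n^{-a}$ with an explicit constant $C(a)>0$.
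\end{TA}

Later work has gone in three directions.

\emph{Comparison theorems} state that $\si_n^2(fg)/\si_n^2(f)\to G(g)$ for suitable nondeterministic factors $g$. They are due to M\'at\'e, Nevai and Totik \cite{MNT2}, Rakhmanov \cite{Ra}, Babayan, Ginovyan and Taqqu \cite{BGT}, and Babayan and Ginovyan \cite{BG}; see also the survey \cite{BGs}. They transfer a known asymptotic formula from $f$ to $fg$, but do not supply one for $f$. Thus the paper \cite{BG}, which is our starting point, ends with the density $\exp(-a\pi/|\la|)$, for which it shows only that the error decays more slowly than $n^{-a}$. It concludes that Rosenblatt's rate is a joint effect of the zeros of $f_a$.

\emph{Estimates on the logarithmic scale} were obtained by Borichev, Kononova and Sodin \cite{BKS}, and for continuous time by Gubkin \cite{Gu}. They cover wide classes of densities, with one deep zero or a thin set of them, and determine $\ln\si_n(f)$ up to a bounded factor. At the end of \cite{BKS} it is suggested that potential theory with an external field should give more precise results, probably at the price of much stronger regularity assumptions.

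\emph{Strong asymptotics} based on that theory are known for weights on an interval; see Levin and Lubinsky \cite{LL} and, for varying weights, Totik \cite{To} and Denisov and Yattselev \cite{DY}. These results require convexity and smoothness of the field, or an equilibrium measure with a regular density on one interval. In our setting, those of \cite{LL} concern even densities with smooth zeros at $0$ and $\pi$.

We show that an exact formula holds with no smoothness, convexity or symmetry. Put
\begin{equation}\label{Gn}
G_n(f):=\sup_E\ \tau^{2n}(E)\exp\int\ln f\,d\omega_E ,
\end{equation}
where $E$ runs over the compact subsets of the unit circle with transfinite diameter $\tau(E)>0$, and $\omega_E$ is the equilibrium measure of $E$. This is the functional of Mhaskar and Saff \cite{MS}; the whole circle contributes the value $G(f)$. Our main result is that
\begin{equation}\label{main}
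\si_n^2(f)\sim2\pi G_n(f)\qquad\text{as } n\to\infty
\end{equation}
for every density of the class $\cR$ (Definition \ref{dR}) such that
\begin{equation}\label{LL}
\operatorname{mes}\{\la: f(\la)<e^{-t}\}=o(1/\ln t)\qquad\text{as } t\to\infty .
\end{equation}
The class $\cR$ contains all bounded, almost everywhere positive, piecewise monotone densities, as well as densities vanishing on Cantor sets. Condition \eqref{LL} holds whenever $\ln^+\ln^+(1/f)$ is integrable. So, within $\cR$, Szeg\H{o}'s logarithmic condition can be replaced by a log log condition. We also prove that \eqref{LL} cannot be relaxed, and we use \eqref{main} to describe when Rosenblatt's power law holds and how different zeros combine.

\smallskip
\noindent\emph{Notation.} We identify $2\pi$-periodic functions with functions on the unit circle $\T$. Integrals and norms $\|\cdot\|_p$ refer to $dm=d\la/2\pi$ unless another measure is shown. For a density $f$ we put
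\[
h:=\ln(1/f),\qquad \rho(t):=m\{h>t\}.
\]
The set of nonnegative trigonometric polynomials $T\not\equiv0$ of degree at most $n$ is denoted by $\cT_n$. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if this ratio is bounded away from $0$ and $\infty$. Positive constants $c,C$ may change between occurrences. The abbreviation q.e.\ means outside a set of capacity zero.

Section \ref{pre} collects the known facts that we use. Section \ref{aux} introduces the class $\cR$ and the envelopes of a density. The main results are stated in Section \ref{res} and proved in Section \ref{prf}. Section \ref{exs} gives examples.

\section{Preliminaries}\label{pre}

\subsection{Orthogonal and trigonometric polynomials}

Let $\varphi_n$ be the orthonormal polynomials of the measure $f\,dm$, with positive leading coefficients. Put $\varphi_n^*(z)=z^n\overline{\varphi_n(1/\bar z)}$ and $w_n:=|\varphi_n|^2$ on $\T$. Up to complex conjugation of the coefficients, $\varphi_n^*/\varphi_n^*(0)$ is the optimal filter $1-\sum c_kz^k$.

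\begin{pp}\label{pOP}
The following assertions hold.
\begin{itemize}
\item[(a)] $\varphi_n^*$ has no zeros in $|z|\le1$, and $\int\ln w_n\,dm=-\ln(\si_n^2(f)/2\pi)$.
\item[(b)] $\int T w_n^{-1}\,dm=\int Tf\,dm$ for every $T\in\cT_n$.
\item[(c)] If $f>0$ a.e., then $\|w_nf-1\|_1\to0$ and $\si_{n+1}(f)/\si_n(f)\to1$. In particular, $\ln w_n\to h$ in measure and $\ln\si_n(f)=o(n)$.
\end{itemize}
\end{pp}

Assertions (a) and (b) are classical \cite[Chapter 1]{Si}. Assertion (c) is Rakhmanov's theorem, in the form given by M\'at\'e, Nevai and Totik \cite{MNT1}; see also \cite[Chapter 9]{Si}.

We need two classical inequalities. If $T\in\cT_n$ and $J$ is an arc of length $|J|\le1$, then by Videnskii's inequality \cite[Section 5.1, E.19]{BE},
\begin{equation}\label{Vid}
\max_J|T'|\le8n^2|J|^{-1}\max_JT .
\end{equation}
If $\psi$ is real and $|\psi|\le1$, then its conjugate function satisfies Zygmund's inequality \cite[Chapter VII, \S2]{Zy}
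\begin{equation}\label{Zyg}
\int e^{\gamma|\tilde\psi|}\,dm\le2/\cos\gamma,\qquad0<\gamma<\pi/2 .
\end{equation}

\subsection{Logarithmic potentials}

For real $s>0$, let $\cU_s$ be the class of functions on $\T$ of the form
\begin{equation}\label{pot}
u(z)=d+2\int\ln|z-\zeta|\,d\nu(\zeta),\qquad d\in\mathbb R,
\end{equation}
where $\nu$ is a positive measure on $\T$ of mass $s$. The potential of $m$ vanishes on $\T$, so $\cU_s$ contains the constants and increases with $s$. Moreover,
\begin{equation}\label{TU}
\ln T\in\cU_n\quad\text{for } T\in\cT_n .
\end{equation}
Indeed, by the Fej\'er--Riesz theorem $T=c\prod_{j=1}^n|z-a_j|^2$ with $|a_j|\le1$. For $|a_j|<1$, the unit mass at $a_j$ and the Poisson measure of $a_j$ have the same potential on $\T$.

Since $|rz-\zeta|^2=(1-r)^2+r|z-\zeta|^2$, a function \eqref{pot} is at every point the radial limit of its Poisson integral. Hence two such functions that agree a.e.\ on an open arc agree everywhere on it.

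Let $\cD$ be the operator that multiplies the $k$th Fourier coefficient by $|k|$. For \eqref{pot} we have $(\cD u)\,m=sm-\nu$ in the sense of distributions. Therefore a real $u\in L^1$ has a representative in $\cU_s$ if and only if $\cD u\le s$. If $v\in L^1$ vanishes outside a compact set $K$, then
\begin{equation}\label{ker}
\cD v(\la)=-\int\frac{v(\theta)\,dm(\theta)}{2\sin^2((\la-\theta)/2)},\qquad\la\notin K .
\end{equation}

We use the \emph{domination principle} \cite[Theorem II.3.2]{ST}: if $u,v\in\cU_s$, the measure $\nu$ of $v$ has finite energy, and $u\le v$ holds $\nu$-a.e., then $u\le v$ everywhere.

The Green function of a compact set $E\subset\T$ with $\tau(E)>0$ is
\[
g_E(z)=\int\ln|z-\zeta|\,d\omega_E(\zeta)-\ln\tau(E)\ge0 .
\]
It satisfies
\begin{equation}\label{cap}
\int g_E\,dm=-\ln\tau(E)\le-\ln\sin\big(\pi m(E)/2\big);
\end{equation}
for the inequality see \cite[Theorem 5.3.2]{Ran}. For the arc $E_\de:=\{\de\le|\la|\le\pi\}$ one has $\tau(E_\de)=\cos(\de/2)$ and
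\begin{equation}\label{arc}
\frac{d\omega_{E_\de}}{dm}=\Big(1-\frac{\sin^2(\de/2)}{\sin^2(\la/2)}\Big)^{-1/2}\ \text{ on }E_\de,\qquad
\cosh g_{E_\de}=\frac{\cos(\la/2)}{\cos(\de/2)}\ \text{ for }|\la|<\de .
\end{equation}

\section{Asymptotics of the prediction error: Auxiliary results}\label{aux}

We first describe the densities to be considered. The condition below excludes very narrow peaks. It does not restrict the depth of the zeros.

\begin{den}\label{dR}
A density $f$ belongs to the class $\cR$ if it is upper semicontinuous (hence bounded), positive a.e., and there is $\beta\ge1$ with the following \emph{thickness property}. For every $t\ge2$, each point at which $f\ge e^{-t}$ lies in a closed arc of length $t^{-\beta}$ on which $f\ge e^{-t-\beta}$.
\end{den}

The thickness property is preserved, with a larger $\beta$, under multiplication by a function bounded away from $0$ and $\infty$.

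\begin{rem}\label{rR}
The class $\cR$ contains the following densities.

(i) Every bounded, a.e.\ positive density that is \emph{piecewise monotone}, that is, monotone on each of finitely many arcs partitioning $\T$. At a jump we always take the larger one-sided limit, which does not affect $\si_n(f)$. To verify thickness, move from the given point in the direction in which $f$ increases. Near the upper end of an arc of monotonicity, use instead that $f$ is bounded below there.

(ii) Every density $f=\exp(-1/|q|)$, where $q$ is H\"older continuous and nonzero a.e. Indeed, if $|q|\ge1/t$ at a point, then $|q|\ge1/(t+1)$ within distance $t^{-\beta}$ of it, for a suitable $\beta$. Condition \eqref{LL} holds if $\ln|q|\in L^1$.
\end{rem}

The next proposition identifies $G_n(f)$ as the geometric mean of a majorant of $f$. It restates standard facts about equilibrium in an external field.

\begin{pp}\label{pE}
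Let $f$ be upper semicontinuous and positive a.e. For each $s>0$ there is $u_s\in\cU_s$ with the following properties.
\begin{itemize}
\item[(a)] $u_s\le h$ q.e., and every $u\in\cU_s$ with $u\le h$ q.e.\ satisfies $u\le u_s$ everywhere.
\item[(b)] $L(s):=\int u_s\,dm=-\ln G_s(f)$, and the supremum in \eqref{Gn} is attained at the support of the measure of $u_s$.
\item[(c)] $L$ is nondecreasing and concave, and $u_s\uparrow h$ a.e.\ as $s\to\infty$.
\end{itemize}
\end{pp}

\begin{proof}
Apply \cite[Theorem I.1.3]{ST} to the external field $h/(2s)$. It gives a probability measure $\mu$ of finite energy and a constant $F$ such that the function
\[
u_s(z):=2s\Big(F+\int\ln|z-\zeta|\,d\mu(\zeta)\Big)
\]
satisfies $u_s\le h$ q.e., and $u_s\ge h$ on the support of $\mu$. The domination principle now gives (a).

By the Mhaskar--Saff theorem \cite[Theorem I.1.5]{ST}, the functional $\ln\tau(E)-(2s)^{-1}\int h\,d\omega_E$ attains its maximum $-F$ at the support of $\mu$. Since $\int u_s\,dm=2sF$, this gives (b).

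By (a), $u_s$ is nondecreasing and concave in $s$. Finally, $h$ is lower semicontinuous, so it is the supremum of its continuous minorants. Each of these is a uniform limit of logarithms of positive trigonometric polynomials. By \eqref{TU} and (a), $\lim u_s\ge h$, which proves (c).
\end{proof}

We call $u_s$ the \emph{envelope} of $h$ and put $f_n:=e^{-u_n}$. Thus $f_n\downarrow f$ a.e., and $G_n(f)=G(f_n)\downarrow G(f)$. The sequence $G_n(f)$ is logarithmically convex.

For later comparison we quote one of the ratio theorems.

\begin{TB}[Babayan and Ginovyan \cite{BG}]
Let $f$ be a deterministic density that is positive a.e. Let $g=g_0|q|^\alpha$, where $\alpha>0$, $q\not\equiv0$ is a trigonometric polynomial, and $g_0$ is Riemann integrable and bounded away from $0$ and $\infty$. Then $\si_n^2(fg)\sim G(g)\,\si_n^2(f)$.
\end{TB}

\section{Asymptotics of the prediction error: The main results}\label{res}

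\begin{thm}\label{T1}
Let $f\in\cR$. There are $C,\vs>0$, depending on $f$, such that
\begin{equation}\label{quant}
\Big|\ln\frac{\si_n^2(f)}{2\pi G_n(f)}\Big|\le\big\|\ln(|\varphi_n|^2f_n)\big\|_1\le C\rho(n^\vs)\ln n+o(1).
\end{equation}
In particular, $\si_n^2(f)=G_n(f)\,n^{o(1)}$. If $f$ also satisfies \eqref{LL}, then
\[
\si_n^2(f)\sim2\pi G_n(f),
\]
and, uniformly on compact subsets of $|z|<1$,
\begin{equation}\label{strong}
\varphi_n^*(z)\exp\Big\{\frac12\int\frac{\zeta+z}{\zeta-z}\ln f_n(\zeta)\,dm(\zeta)\Big\}\to1 .
\end{equation}
\end{thm}

By \eqref{strong}, the optimal filter of length $n$ for $f$ is asymptotically the optimal infinite filter for the nondeterministic density $f_n$.

The next result shows that no weaker upper bound on $\rho$ can replace \eqref{LL}. It also shows that the failure cannot be repaired by another logarithmically convex functional.

\begin{thm}\label{T2}
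Let $\psi$ be positive and nonincreasing on $[2,\infty)$, with $\limsup_{t\to\infty}\psi(t)\ln t>0$. There is an even density $f\in\cR$, nondecreasing on $[0,\pi]$ and vanishing only at $0$, such that $\rho(t)\le\psi(t)$ for $t\ge2$ and $\si_n^2(f)$ is not asymptotically equivalent to any logarithmically convex sequence. In particular, \eqref{main} fails for $f$.
\end{thm}

\begin{rem}
Theorem \ref{T2} does not say that \eqref{LL} is necessary for an individual density. The smooth weights of \cite{LL} may have deeper zeros, and for those Theorem \ref{T1} gives only \eqref{quant}.
\end{rem}

For piecewise monotone densities with zeros no deeper than Rosenblatt's, $G_n(f)$ can be evaluated by truncation. This leads to a criterion for the power law of Theorem A.

\begin{thm}\label{T3}
Let $f$ be bounded, piecewise monotone and positive a.e.
\begin{itemize}
\item[(a)] If $\rho(t)=o(1/t)$, then $\si_n^2(f)\sim2\pi G\big(\max(f,e^{-\sqrt n})\big)$. If $\rho(t)=O(1/t)$, the same holds with $\asymp$ in place of $\sim$.
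\item[(b)] For $a>0$, we have $\si_n^2(f)\asymp n^{-a}$ if and only if
\begin{equation}\label{crit}
\frac1{2\pi}\int_{-\pi}^{\pi}\min\Big\{\ln\frac1{f(\la)},\,t\Big\}\,d\la=2a\ln t+O(1)\qquad\text{as }t\to\infty .
\end{equation}
\end{itemize}
\end{thm}

Finally, we give a counterpart of Theorem B in which both factors may be deterministic. Let $Z(f)$ be the closed set of points that have no neighborhood on which $f$ is bounded away from zero.

\begin{thm}\label{T4}
Let $f,g\in\cR$ both satisfy \eqref{LL}, and let $Z(f)\cap Z(g)=\emptyset$. Then
\begin{equation}\label{prod}
\si_n^2(fg)\sim\frac1{2\pi}\,\si_n^2(f)\,\si_n^2(g)
\end{equation}
if and only if $\ln\si_n(f)\cdot\ln\si_n(g)=o(n)$.
\end{thm}

If $g$ is nondeterministic, the last condition holds automatically, and \eqref{prod} becomes the relation in Theorem B.

\section{Proofs}\label{prf}

By Propositions \ref{pOP}(c) and \ref{pE}(c), $\ln w_n-u_n\to0$ in measure. The task is to turn this into convergence in $L^1$. For this we do not need nearly optimal polynomials. The first lemma shows that polynomials which are correct up to rather crude factors are enough.

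\subsection{Lemmas}

\begin{lem}\label{L1}
Let $f>0$ a.e., $n_j\to\infty$ and $T_j\in\cT_{n_j}$. Let $v_j$ be measurable functions such that $(v_j-h)^+\to0$ in measure, and suppose that
\[
\int T_jf\,dm\le C,\qquad\|(v_j-\ln T_j)^+\|_2\le C .
\]
Then $\int(v_j-\ln w_{n_j})^+\,dm\to0$.
\end{lem}

\begin{proof}
Since $(\ln^+x)^2\le x$, Proposition \ref{pOP}(b) gives
\[
\|(\ln T_j-\ln w_{n_j})^+\|_2^2\le\int T_jw_{n_j}^{-1}\,dm=\int T_jf\,dm\le C .
\]
Hence the functions $(v_j-\ln w_{n_j})^+$ are bounded in $L^2$. By Proposition \ref{pOP}(c) they tend to zero in measure, and therefore in $L^1$.
\end{proof}

\begin{lem}\label{L2}
Let $f\in\cR$ and $f\le1$. There is $B>0$ such that for all $n\ge2$ and $T\in\cT_n$,
\[
\sup_\T Tf\le n^B\Big(\int(Tf)^{1/4}\,dm\Big)^4 .
\]
\end{lem}

\begin{proof}
Fix a closed arc $J_0$ on which $h\le b_0<\infty$. By the Bernstein--Walsh inequality, there is $b\ge\max(b_0,1)$, independent of $n$ and $T$, such that $\max_\T T\le e^{bn}\max_{J_0}T$.

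Suppose first that $h(\la)\le bn$. The thickness property with $t=\max(h(\la),2)$ gives an arc $J\ni\la$ with $(bn)^{-\beta}\le|J|\le1$, on which $f\ge e^{-2-\beta}f(\la)$. By \eqref{Vid}, $T\ge\frac12\max_JT$ on a subarc of $J$ of length $|J|/(16n^2)$. Consequently
\begin{equation}\label{nik}
(Tf)^{1/4}(\la)\le Cn^{2+\beta}\int(Tf)^{1/4}\,dm .
\end{equation}
If $h(\la)>bn$, then $(Tf)(\la)\le\max_{J_0}T\le e^{b_0}\sup_{J_0}Tf$, and \eqref{nik} applies at every point of $J_0$.
\end{proof}

The next lemma rounds a distribution function to integers, a device familiar from Beurling--Malliavin theory.

\begin{lem}\label{L3}
For every $n\in\mathbb N$ and $u\in\cU_n$ there is $T\in\cT_n$ such that
\[
\int\exp\big(\tfrac14|\ln T-u|\big)\,dm\le3 .
\]
\end{lem}

\begin{proof}
Write $u$ as in \eqref{pot}, and put $N(\la)=\nu([-\pi,\la])$ for $-\pi\le\la<\pi$. Then $\lfloor N+1/2\rfloor$ is the distribution function of a sum of $n$ unit masses, placed at points $\zeta_1,\dots,\zeta_n\in\T$. Let
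\[
T=e^d\prod_{j=1}^n|z-\zeta_j|^2,\qquad\psi=2\big(\lfloor N+1/2\rfloor-N\big).
\]
Then $|\psi|\le1$ and $\ln T-u=\int\ln|z-\zeta|\,d\psi(\zeta)$. This function has mean zero, and for $k\ne0$ its $k$th Fourier coefficient is $-i\pi\,\mathrm{sgn}(k)\,\hat\psi(k)$. Thus $\ln T-u=\pi\tilde\psi$, and \eqref{Zyg} with $\gamma=\pi/4$ completes the proof.
\end{proof}

\begin{lem}\label{L4}
Let $f\in\cR$, $f\le1$, and $\vs=1/(4\beta+8)$. For all large $n$ there are $S_n\in\cT_n$ and a set $Y_n\subset\T$ such that
\[
S_nf\le4\ \text{ on }\T,\qquad S_nf\ge e^{-\beta-3}\ \text{ off }Y_n,\qquad m(Y_n)\le\rho(n^\vs)+4n^{-\vs}.
\]
\end{lem}

\begin{proof}
Put $A=n^\vs$ and $r=n^{-1/4}$. For an integer $k\in[2,A]$, let $F_k$ be the union of all closed arcs of length $k^{-\beta}$ on which $h\le k+\beta$. Then
\[
\{h\le k\}\subset F_k\subset\{h\le k+\beta\},
\]
and $F_k$ has at most $2\pi k^\beta$ components.

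Let $V(\la)=c_n\cos^{2n}(\la/2)$, normalized by $\int V\,dm=1$. Then $V\in\cT_n$, $c_n\le2n+1$, and
\[
\eta:=\int_{|\la|\ge r}V\,dm\le(2n+1)e^{-\sqrt n/4}.
\]
Let $V_k$ be the convolution of $V$ with the indicator of $\{\dist(\cdot,F_k)>r\}$. Then $0\le V_k\le1$, $V_k\le\eta$ on $F_k$, and $V_k\ge1-\eta$ where $\dist(\cdot,F_k)>2r$. Define
\[
S_n=1+\sum_{2\le k\le A}e^kV_k,\qquad
Y_n=\{h>A\}\cup\bigcup_{2\le k\le A}\{\la\notin F_k:\dist(\la,F_k)\le2r\}.
\]
We have $m(Y_n)\le\rho(A)+4A^{\beta+1}r=\rho(n^\vs)+4n^{-\vs}$.

If $\la\notin F_k$, then $k<h(\la)$. Hence $S_n\le1+2e^h+2\eta e^A\le4e^h$ for large $n$.

Now let $\la\notin Y_n$. If $h(\la)\le\beta+3$, the lower bound follows from $S_n\ge1$. Otherwise let $k$ be the largest integer smaller than $h(\la)-\beta$. Then $2\le k\le A$ and $\la\notin F_k$, so $\dist(\la,F_k)>2r$. Therefore $S_n(\la)\ge e^k/2\ge e^{h(\la)-\beta-2}$.
\end{proof}

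\begin{lem}\label{L5}
Let $f\le1$ be piecewise monotone and positive a.e. There is $C_0\ge1$ such that for all $s,t>0$,
\begin{align}
\int\big(\min(h,t)-u_s\big)^+dm&\le C_0t^2/s,\label{low}\\
\int(u_s-t)^+dm&\le C_0\,s\,\rho^2(t)\qquad\text{if }\rho(t)\le1/2.\label{upp}
\end{align}
\end{lem}

\begin{proof}
For $0<r\le1$, let $\kappa_r$ be a dilate of a fixed smooth nonnegative function, supported in $[-r,r]$ and normalized by $\int\kappa_r\,dm=1$. Then $|\cD\kappa_r(\la)|\le C\min(r^{-2},\la^{-2})$, so $\|\cD\kappa_r\|_1\le C_1/r$.

For $y>0$, let $\phi_y$ be the convolution of $\kappa_r$ with the indicator of $\{\dist(\cdot,\{h\le y\})>r\}$. The number of components of $\{h>y\}$ is bounded uniformly in $y$. Hence $\phi_y\le\mathbf 1_{\{h>y\}}$ and $\int\phi_y\,dm\ge\rho(y)-Cr$. The smooth function $u=\int_0^t\phi_y\,dy$ thus satisfies
\[
u\le\min(h,t),\qquad\int(\min(h,t)-u)\,dm\le Crt,\qquad\cD u\le C_1t/r .
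\]
For $r=C_1t/s$ we get $u\le u_s$, and \eqref{low} follows. If $C_1t/s>1$, then \eqref{low} is immediate from $u_s\ge0$.

Next let $E=\{h\le t\}$. We have $u_s\le t$ q.e.\ on $E$, so $u_s\le t+2sg_E$ by domination. Since $m(E)=1-\rho(t)$, \eqref{upp} follows from \eqref{cap}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that $f\le1$. Indeed, a constant factor only shifts the argument of $\rho$, and this is absorbed by decreasing $\vs$. Put $W_n=\ln w_n-u_n$. By Propositions \ref{pOP} and \ref{pE}, $W_n\to0$ in measure and
\[
\int W_n\,dm=-\ln\frac{\si_n^2(f)}{2\pi G_n(f)} .
\]
This gives the first inequality in \eqref{quant}. Let $B$, $S_n$ and $Y_n$ be as in Lemmas \ref{L2} and \ref{L4}.

\smallskip\noindent
\emph{Step 1. The positive part of $W_n$.} Since $\int w_nf\,dm=1$, Lemma \ref{L2} gives $\ln w_n-B\ln n\le h$. By \eqref{TU} and the maximality of $u_n$, we get $W_n\le B\ln n$ everywhere.

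In the same way $\ln(S_n/4)\le u_n$, so $u_n\ge h-C$ off $Y_n$. Therefore $W_n^+\le\ln^+(w_nf)+C$ off $Y_n$. The right side is bounded in $L^2$, and $W_n\to0$ in measure. Hence
\[
\int W_n^+\,dm\le B\,m(Y_n)\ln n+o(1).
\]

\noindent
\emph{Step 2. The negative part of $W_n$.} Let $R_n\in\cT_n$ be the polynomial given by Lemma \ref{L3} for $u=u_n$. Since $f\le e^{-u_n}$ a.e., we have $\int(R_nf)^{1/4}dm\le3$. Lemma \ref{L2} then gives $R_nf\le81n^B$. Put
\[
T_n=S_n+n^{-B}R_n,\qquad v_n=u_n-B(\ln n)\mathbf 1_{Y_n}.
\]
Then $T_nf\le85$, and $v_n\le h$ a.e. Off $Y_n$ we have $v_n-\ln T_n\le h-\ln S_n\le\beta+3$ a.e. On $Y_n$ we have $v_n-\ln T_n\le u_n-\ln R_n$, which is bounded in $L^2$ by Lemma \ref{L3}. So Lemma \ref{L1} applies, and it yields
\[
\int(u_n-\ln w_n)^+\,dm\le B\,m(Y_n)\ln n+o(1).
\]

\noindent
\emph{Step 3. Conclusion.} The two estimates and the bound on $m(Y_n)$ prove \eqref{quant}. Its right side is $o(\ln n)$, because $f>0$ a.e. Under \eqref{LL} it is $o(1)$, which proves \eqref{main}. Finally, by Proposition \ref{pOP}(a), the left side of \eqref{strong} equals $\exp\{\frac12\int\frac{\zeta+z}{\zeta-z}W_n(\zeta)\,dm(\zeta)\}$, and $\|W_n\|_1\to0$.
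\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We build $h$ from staircases whose corners act like point masses in a gap of the spectrum. The heights are tuned so that all corners of a staircase attract zeros of $\varphi_n$ at nearly the same degree. The resulting oscillation is of the kind found by Widom \cite{Wi} for sets with several components.

\smallskip\noindent
\emph{Step 1. The construction.} Fix $\kappa\in(0,1)$ such that $\psi(t)\ge\kappa/\ln t$ for arbitrarily large $t$. Put $M=10^5$ and $b=\kappa/(2M)$.

At stage $j$ we are given an even, bounded, lower semicontinuous step function $h_0\ge0$ that is nonincreasing on $[0,\pi]$. At the first stage $h_0=0$. We suppress the index $j$, and all asymptotic notation refers to $j\to\infty$.

Let $H=\max h_0$. Choose a positive trigonometric polynomial $S$ with $\ln S\le h_0$ and $\|h_0-\ln S\|_2\le1$. Then choose a large $t$ with $\psi(t)\ge\kappa/\ln t$, and put
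\[
\de=\kappa/\ln t,\qquad k=\lfloor t/2\rfloor,\qquad N=\lfloor b/\de^2\rfloor .
\]
We require that $t\ge2H$, $k\ge\deg S$ and $(H+1)\de\le1/j$, and that $\de$ be less than half of its value at the previous stage.

Let $g=g_{E_\de}$. By \eqref{cap} and \eqref{arc}, uniformly for $0<\la<\de$,
\begin{equation}\label{gg}
g(\la)\sim\tfrac12\sqrt{\de^2-\la^2},\qquad -g'(\la)\sim\frac{\la}{2\sqrt{\de^2-\la^2}},\qquad\int g\,dm\sim\frac{\de^2}8 .
\end{equation}
Let $x_1<\dots<x_K$ be the multiples of $2\pi/N$ in $J=[\de/2,\,\de/2+\de/100]$, and let $x_{K+1}=\de$. Then
\begin{equation}\label{KK}
K\sim\frac{N\de}{200\pi}\sim\frac b{200\pi\de},\qquad H+\ln(1/\de)=o(K).
\end{equation}
Define an even function $\chi$ by
\[
\chi=k\ \text{ on }[0,x_1),\qquad\chi=2kg(x_i)-\ln(k/K)\ \text{ on }[x_i,x_{i+1}),\qquad\chi=0\ \text{ on }[\de,\pi].
\]
For large $t$, $\chi$ is nonnegative and nonincreasing on $[0,\pi]$. The next stage starts from the function $h_0+\chi$, which is at most $t$.

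Let $h$ be the increasing limit of these functions, and let $f=e^{-h}$. This density is even, nondecreasing on $[0,\pi]$ and zero only at $0$, and it belongs to $\cR$ by Remark \ref{rR}. At each stage $h\ge h_0+\chi$, with equality for $|\la|\ge x_1$. If $y$ lies between the previous value of $t$ (or $2$, at the first stage) and the present one, then $\rho(y)\le\de\le\psi(t)\le\psi(y)$.

Put
\[
a(n)=\int(\ln w_n-h_0-2ng)\,dm .
\]
This differs from $-\ln\si_n^2(f)$ by an affine function of $n$. So, if $\si_n^2(f)$ were equivalent to a logarithmically convex sequence, we would have
\begin{equation}\label{conc}
a(k+N)\ge\frac M{M+1}\,a(k)+\frac1{M+1}\,a\big(k+(M+1)N\big)-o(1).
\end{equation}
We show that this is false.

\smallskip\noindent
\emph{Step 2. The two outer degrees.} Let $P_n(\la)$ be the square of the $n$th Chebyshev polynomial evaluated at $\cos(\la/2)/\cos(\de/2)$. Then $P_n\in\cT_n$. By \eqref{arc}, $P_n\le e^{2ng}$ on $\T$, and $P_n\ge e^{2ng}/4$ for $|\la|<\de$.

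Let $0\le r\le MN$. On $E_\de$ and on $(-x_1,x_1)$ we have $P_{k+r}f\le1$. By \eqref{gg},
\[
P_{k+r}f\le\frac kK\exp\{2r\de-ck(|\la|-x_i)\}\qquad\text{for }x_i\le|\la|<x_{i+1}.
\]
Hence $\int P_kf\,dm\le C$. On the same sets $|e^{iN\la}-1|\le N(|\la|-x_i)$. Since $e^{2MN\de}\le t$, we also get
\[
\int|e^{iN\la}-1|^2P_{k+MN}f\,dm\le4+CN^2t/k^2\le C .
\]
We apply Lemma \ref{L1} twice:
\begin{itemize}
\item in degree $k$, with $T=S+P_k$ and $v=\max(h_0,2kg)$;
\item in degree $k+(M+1)N$, with $T=S+|e^{iN\la}-1|^2P_{k+MN}$ and $v=\max(h_0,2(k+MN)g)$.
\end{itemize}
In both cases $v=h$ on $E_\de$, and $(v-\ln T)^+\le h_0-\ln S+\ln4+2\big|\ln|e^{iN\la}-1|\big|$, which is bounded in $L^2$. So the hypotheses of the lemma hold. Moreover, for every $n$,
\[
\int\max(h_0,2ng)\,dm\ge\int(h_0+2ng)\,dm-\de H .
\]
We conclude that
\begin{equation}\label{outer}
a(k)\ge-o(1),\qquad a\big(k+(M+1)N\big)\ge-2N\!\int g\,dm-o(1)=-\frac b4-o(1).
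\end{equation}

\noindent
\emph{Step 3. The middle degree.} Let $n=k+N$. Let $\Phi$ map $\overline{\mathbb C}\setminus E_\de$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$, so that $|\Phi|=e^g$. The function $F=\varphi_n/\Phi^n$ is bounded and holomorphic off $E_\de$, and $|F|^2=w_ne^{-2ng}$ on $\T$. Subharmonicity of $|F|^{1/2}$ and Harnack's inequality give
\[
|F(z)|^{1/2}\le\coth\frac{g(z)}2\int w_n^{1/4}\,d\omega_{E_\de}.
\]
We have $\int_{E_\de}w_n\,dm\le e^H$, and the densities in \eqref{arc} are bounded in $L^{4/3}$ as $\de\to0$. By H\"older's inequality,
\begin{equation}\label{Fb}
|F(z)|^2\le Ce^H\big(1+1/g(z)\big)^4 .
\end{equation}
Let $O$ be the disc $|z-e^{i\de/2}|\le\de/4$. The function $g$ is positive and harmonic in the concentric disc of radius $\de/3$, so $g\ge c\de$ on $O$. By \eqref{KK}, $|F|\le e^{o(K)}$ on $O$.

Since $\int w_nf\,dm=1$, for each $l=1,\dots,K$ there is $y_l\in[x_l,x_l+1/k]$ with $(w_nf)(y_l)\le2\pi k$. Put $z_l=e^{iy_l}$. On these intervals $|g'|\le1$ and $g\ge\de/4$. Hence, for large $j$,
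\[
|F(z_l)|^2\le2\pi K\exp\{H+2kg(x_l)-2(k+N)g(y_l)\}\le2\pi Ke^{H+2-N\de/2}\le e^{-20K}.
\]

Interpolate $F$ at $z_1,\dots,z_K$. For $z\in J$ we have $|z-z_l|\le2\pi(K+2)/N$, while $|z_l-z_{l'}|\ge\pi|l-l'|/N$. So the Lagrange polynomial is bounded on $J$ by
\[
e^{-10K}\sum_{l=1}^K\frac{(2K+4)^{K-1}}{(l-1)!\,(K-l)!}\le e^{-10K}4^Ke^{K+2}.
\]
For $z\in J$ and $\zeta\in\partial O$ we have $|z-z_l|\le\de/50$ and $|\zeta-z_l|\ge\de/5$. By Hermite's integral formula over $\partial O$, the remainder is at most $10^{-K}e^{o(K)}$ on $J$. Thus $|F|\le e^{-K}$ on $J$ for large $j$.

We now estimate $a(n)=\int(\ln|F|^2-h_0)\,dm$. The integral over $E_\de$ is
\[
\int_{E_\de}\ln(w_nf)\,dm\le\int_{E_\de}(w_nf-1)\,dm\le\de .
\]
By \eqref{Fb} and \eqref{gg}, the integral over $(-\de,\de)\setminus J$ is at most $C\de(H+\ln(1/\de))=o(1)$. The integral over $J$ is at most $-2Km(J)$. Therefore
\[
a(k+N)\le-\frac{2b}{(200\pi)^2}+o(1).
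\]
Since $2/(200\pi)^2>1/(4M+4)$, this and \eqref{outer} contradict \eqref{conc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $I(t)=\int\min(h,t)\,dm=-\ln G(\max(f,e^{-t}))$, so that $I(t')-I(t)=\int_t^{t'}\rho(y)\,dy$. Since $\rho(y)\to0$, the statements are unaffected by a constant factor in $f$, and we may assume $f\le1$. By Lemma \ref{L5}, for large $t$,
\begin{equation}\label{two}
I(t)-C_0t^2/s\le L(s)\le I(t)+C_0\,s\,\rho^2(t).
\end{equation}

(a) If $\rho(t)=O(1/t)$, take $t=\sqrt s$ to get $L(s)=I(\sqrt s)+O(1)$. If $\rho(t)=o(1/t)$, take $t=\eta\sqrt s$ with a fixed $\eta\in(0,1)$. Then $I(\sqrt s)-I(t)\to0$, so $\limsup|L(s)-I(\sqrt s)|\le C_0\eta^2$, and $\eta$ is arbitrary. In both cases Theorem \ref{T1} completes the proof.

(b) If \eqref{crit} holds, then $t\rho(2t)\le I(2t)-I(t)=O(1)$, and (a) gives $\si_n^2(f)\asymp n^{-a}$.

Conversely, let $\si_n^2(f)\asymp n^{-a}$. By (a), it suffices to prove that $\rho(t)=O(1/t)$. From \eqref{quant} we get $L(s)=O(\ln s)$. Then \eqref{two} with $s=t^2$ gives $t\rho(t)\le I(t)=O(\ln t)$. Hence \eqref{LL} holds, and Theorem \ref{T1} yields
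\begin{equation}\label{La}
L(s)=a\ln s+O(1).
\end{equation}
Suppose that $t\rho(t)$ is unbounded. Taking the record values of the sequence $2^j\rho(2^j)$, we find $t\to\infty$ with $t\rho(t)\to\infty$ and $\rho(t/2)\le2\rho(t)$. Put $s=8C_0t/\rho(t)$ and $s'=t/(32C_0\rho(t))$. We have $u_s\ge u_{s'}$ everywhere, and
\[
u_s-u_{s'}\ge t/2-(t-u_s)^+-(u_{s'}-t/2)^+ .
\]
Integrating over $\{h>t\}$ and using Lemma \ref{L5}, we obtain
\[
L(s)-L(s')\ge\tfrac12t\rho(t)-C_0t^2/s-4C_0s'\rho^2(t)=\tfrac14t\rho(t)\to\infty .
\]
This contradicts \eqref{La}, because $s'\to\infty$ and $s/s'$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Put $h_1=\ln(1/f)$ and $h_2=\ln(1/g)$. Let $u_s^1$, $u_s^2$ and $u_s$ be the envelopes of $h_1$, $h_2$ and $h_1+h_2$, and let $L_1$, $L_2$ and $L$ be their integrals.

\smallskip\noindent
\emph{Step 1. Reduction.} Choose disjoint compact neighborhoods $K_1$ of $Z(f)$ and $K_2$ of $Z(g)$. Then $h_i$ is bounded off $K_i$. On every sufficiently short arc, $fg$ is comparable to $f$ or to $g$, with uniform constants. Hence $fg$ belongs to $\cR$ and satisfies \eqref{LL}. By Theorem \ref{T1} and Proposition \ref{pOP}(c), the quantities $L_1(n)$, $L_2(n)$ and $L(n)$ are $o(n)$, and we must prove that
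\[
\Delta(n):=L(n)-L_1(n)-L_2(n)\to0\quad\Longleftrightarrow\quad L_1(n)L_2(n)=o(n).
\]

Replace $h_i$ by $(h_i-A)^+$, where $A$ is a large constant. By Proposition \ref{pE}(a), all the envelopes change by uniformly bounded amounts. The condition on the right is therefore unaffected. Since $u_n-u_n^1-u_n^2\to0$ a.e.\ both before and after the change, $\Delta(n)$ changes by $o(1)$, by bounded convergence.

So we may assume that $h_i\ge0$ and that $h_i=0$ off $K_i$. All envelopes are then nonnegative, $u_s^i=0$ off $K_i$, and $u_s=0$ off $K_1\cup K_2$. Being nonnegative and concave, $L_i$ satisfies $L_i(xs)\le xL_i(s)$ for $x\ge1$.

\smallskip\noindent
\emph{Step 2. Necessity.} Put $s_1=n+L_2(n)/2$, $s_2=n+L_1(n)/2$, and $u=u^1_{s_1}+u^2_{s_2}$. By \eqref{ker}, $\cD u^2_{s_2}\le-L_2(n)/2$ off $K_2$, so $\cD u\le n$ off $K_2$. In the same way $\cD u\le n$ off $K_1$. Thus $u\in\cU_n$, whence $u\le u_n$ and
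\begin{equation}\label{Dl}
\Delta(n)\ge[L_1(s_1)-L_1(n)]+[L_2(s_2)-L_2(n)]\ge0 .
\end{equation}
For large $n$ we have $s_1,s_2\le2n$. For $s\in[2n,3n]$, concavity then gives, with right derivatives,
\[
L_1'(s)L_2(s)\le3L_1'(s)L_2(n)\le6[L_1(s_1)-L_1(n)],
\]
and similarly with the indices exchanged. Hence $(L_1L_2)'(s)\le6\Delta(n)$. If $\Delta(n)\to0$, integration gives $L_1(s)L_2(s)=o(s)$.

\smallskip\noindent
\emph{Step 3. Sufficiency.} Put $v_i=u_n\mathbf 1_{K_i}$ and $a_i=\int v_i\,dm$, so that $L(n)=a_1+a_2$. By \eqref{ker}, $\cD v_1\le0$ off $K_1$, and $\cD v_1=\cD u_n-\cD v_2\le n+Ca_2$ in a fixed neighborhood of $K_1$. Locally $v_1$ coincides with $u_n$ or with $0$, so $v_1$ itself belongs to $\cU_{n+Ca_2}$. Also $v_1\le h_1$ q.e. Therefore
\[
a_1\le L_1(n+Ca_2)\le(1+Ca_2/n)L_1(n),
\]
and similarly for $a_2$. Since $a_i=o(n)$, we get $a_i\le2L_i(n)$ for large $n$, and then $\Delta(n)\le4CL_1(n)L_2(n)/n$. Together with \eqref{Dl}, this completes the proof.
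\end{proof}

\section{Examples}\label{exs}

\begin{exa}\label{e1}
Let $f(\la)=\exp(-c|\la|^{-p})$ with $1\le p<3$. A single smooth zero is also within reach of the methods of \cite{LL}; we compute it for use in the next example.

The substitution $x=\cot(\la/2)$ turns the equilibrium problem into one on the real line, with the even field $Q=h/(2n)+\frac12\ln(1+x^2)$. The function
\[
xQ'(x)=\frac{cp\sin\la}{2n\la^{p+1}}+\frac{x^2}{1+x^2}
\]
is positive and increasing for $x>0$. For such fields the support of the equilibrium measure is a symmetric interval \cite[Section IV.1]{ST}. By Proposition \ref{pE}(b),
\[
-\ln G_n(f)=\min_\de\Big\{-2n\ln\cos\frac\de2+c\int|\la|^{-p}\,d\omega_{E_\de}\Big\}.
\]
The density in \eqref{arc} equals $1+\big((1-\de^2/\la^2)^{-1/2}-1\big)(1+O(\la^2))$. Since $p<3$, as $\de\to0$ we get, up to $o(1)$,
\[
\int|\la|^{-p}\,d\omega_{E_\de}=\frac1\pi\int_\de^\pi\frac{\la^{1-p}\,d\la}{\sqrt{\la^2-\de^2}}=
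\begin{cases}
\pi^{-1}\ln(2\pi/\de),&p=1,\\
(\gamma_p\de^{1-p}-\pi^{-p})/(p-1),&1<p<3,
\end{cases}
\]
where $\gamma_p=\Gamma(\frac{p+1}2)/(\sqrt\pi\,\Gamma(\frac p2))$. The minimum is $o(\sqrt n)$, so $n\de^4\to0$ at the minimizer, and the first term may be replaced by $n\de^2/4$. The resulting expression is smallest at $\de^{p+1}=2c\gamma_p/n$. Theorem \ref{T1} now gives
\begin{align*}
\si_n^2(f)&\sim2\pi\Big(\frac c{2\pi^3en}\Big)^{c/(2\pi)},&&p=1,\\
\si_n^2(f)&\sim2\pi\exp\Big\{\frac{c\pi^{-p}}{p-1}-\frac{p+1}{4(p-1)}(2c\gamma_p)^{\frac2{p+1}}\,n^{\frac{p-1}{p+1}}\Big\},&&1<p<3 .
\end{align*}
In particular, the density $\exp(-a\pi/|\la|)$ from the end of \cite{BG} has $\si_n^2\sim2\pi\big(a/(2\pi^2en)\big)^{a/2}$. Thus each of the two zeros of $f_a$ accounts for exactly half of Rosenblatt's exponent.
\end{exa}

\begin{exa}
Let $g_j(\la)=\exp(-c_j|\la-\la_j|^{-p_j})$, $j=1,\dots,r$, where $\la_1,\dots,\la_r$ are distinct and distances are measured along the circle. If $1\le p_j<3$ for all $j$, then Theorem \ref{T4} and induction give
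\[
\si_n^2(g_1\cdots g_r)\sim(2\pi)^{1-r}\,\si_n^2(g_1)\cdots\si_n^2(g_r).
\]
Each factor is given by Example \ref{e1}, and the result does not depend on the positions of the zeros.

Deeper zeros do interact. For every $p_j>1$ one has $|\ln\si_n(g_j)|\asymp n^{(p_j-1)/(p_j+1)}$ \cite[Corollary 15]{BKS}. Hence, for two zeros with $p_1,p_2>1$, the product formula holds if and only if $(p_1-1)(p_2-1)<4$.
\end{exa}

\begin{exa}
Let $f=1$ on $[-\pi,0]$, and $f(\la)=\exp\{-c/(\la\ln(e\pi/\la))\}$ on $(0,\pi)$. This density is discontinuous and has a one-sided zero. Here $\rho(t)=o(1/t)$ and $\int\min(h,t)\,dm=\frac c{2\pi}\ln\ln t+o(1)$. By Theorem \ref{T3}(a),
\[
\si_n^2(f)\sim2\pi\,(2/\ln n)^{c/(2\pi)} .
\]
\end{exa}

\begin{exa}
Let $K\subset\T$ be a closed set with $\ln\dist(\cdot,K)\in L^1$, for instance the ternary Cantor set. Let $f=\exp(-\dist(\cdot,K)^{-p})$ with $p>0$. For certain $K$ and $p$, the order of magnitude of $\ln\si_n(f)$ was found in \cite[Corollaries 12 and 13]{BKS}. By Remark \ref{rR}(ii), the asymptotic formulas \eqref{main} and \eqref{strong} hold for all such $K$ and $p$.
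\end{exa}

\begin{thebibliography}{99}

\bibitem{BG} N. M. Babayan, M. S. Ginovyan, On asymptotic behavior of the prediction error for a class of deterministic stationary sequences, arXiv:2111.11283.

\bibitem{BGs} N. M. Babayan, M. S. Ginovyan, Asymptotic behavior of the prediction error for stationary sequences, arXiv:2210.06603.

\bibitem{BGT} N. M. Babayan, M. S. Ginovyan, M. S. Taqqu, Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences, \emph{J. Time Ser. Anal.} \textbf{42} (2021), 622--652.

\bibitem{BKS} A. Borichev, A. Kononova, M. Sodin, Notes on the Szeg\H{o} minimum problem. I. Measures with deep zeroes, \emph{Israel J. Math.} \textbf{240} (2020); arXiv:1902.00874.

\bibitem{BE} P. Borwein, T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{DY} S. A. Denisov, M. L. Yattselev, Asymptotics of polynomials orthogonal on an interval with varying weights, arXiv:2608.05236.

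\bibitem{Gu} P. Gubkin, Christoffel functions of measures on the real line with divergent logarithmic integral, arXiv:2608.14834.

\bibitem{LL} E. Levin, D. S. Lubinsky, \emph{Orthogonal Polynomials for Exponential Weights}, Springer, 2001.

\bibitem{MNT1} A. M\'at\'e, P. Nevai, V. Totik, Strong and weak convergence of orthogonal polynomials, \emph{Amer. J. Math.} \textbf{109} (1987), 239--281.

\bibitem{MNT2} A. M\'at\'e, P. Nevai, V. Totik, Extensions of Szeg\H{o}'s theory of orthogonal polynomials, II, \emph{Constr. Approx.} \textbf{3} (1987), 51--72.

\bibitem{MS} H. N. Mhaskar, E. B. Saff, Where does the sup norm of a weighted polynomial live?, \emph{Constr. Approx.} \textbf{1} (1985), 71--91.

\bibitem{Ra} E. A. Rakhmanov, On asymptotic properties of polynomials orthogonal on the circle with weights not satisfying Szeg\H{o}'s condition, \emph{Math. USSR-Sb.} \textbf{58} (1987), 149--167.

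\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Ros} M. Rosenblatt, Some purely deterministic processes, \emph{J. Math. Mech.} \textbf{6} (1957), 801--810.

\bibitem{ST} E. B. Saff, V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Si} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle}, Parts 1 and 2, American Mathematical Society, 2005.

\bibitem{To} V. Totik, \emph{Weighted Approximation with Varying Weight}, Lecture Notes in Math. 1569, Springer, 1994.

\bibitem{Wi} H. Widom, Extremal polynomials associated with a system of curves in the complex plane, \emph{Adv. Math.} \textbf{3} (1969), 127--232.

\bibitem{Zy} A. Zygmund, \emph{Trigonometric Series}, Vol. I, Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
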